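\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Repair}{\mathrm{Repair}}

\title{The Capacity Threshold for the Approximate Core of\\ Indivisible Public Goods under Packing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of indivisible public goods under packing constraints, for agents with additive utilities. Utilities for single goods and constraint coefficients are normalized to lie in $[0,1]$. Fain, Munagala, and Shah introduced the $(\delta,\alpha)$-core, which relaxes the core by a factor $1+\delta$ and an additive term $\alpha$. For constant $\delta$ and $K$ constraints with capacities $\omega(\log K)$, they achieved an $\alpha$ that grows logarithmically with parameters of the instance.

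We determine how much capacity an approximate core outcome requires. Fix $\delta>0$ and $\alpha>1$, and let $\gamma=\min(1+\delta,\alpha)$. If the constraint matrix has column sums at most $\Delta$, the least capacity that guarantees a $(\delta,\alpha)$-core outcome is
\[
\frac{\ln\Delta}{\ln\gamma-1+1/\gamma}\ \pm\ O(\log\log\Delta)\qquad\text{as }\Delta\to\infty .
\]
Above this threshold, a deterministic local search finds such an outcome in polynomial time, however many constraints there are. Below it, there are instances with binary utilities and coefficients in which none exists. In particular, for $\delta\in(0,1]$, capacities of order $\delta^{-2}\log(2\Delta/\delta)$ suffice for a $(\delta,1+\delta)$-core outcome. The algorithm keeps the chosen goods in an ordered list, and discounts each good according to the load ahead of it.
\end{abstract}

\section{Introduction}

A public good is shared by everyone once it is chosen. A fair choice of public goods should respond to every group of agents in proportion to its size, and the \emph{core} formalizes this requirement. When goods are indivisible the core can be empty. How closely it can be approximated depends on the constraints that limit the choice.

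Suppose that a national agency selects transport projects. Each project draws on the budgets of the few districts it crosses, and each district can afford a few hundred projects. There are thousands of districts, so the number of constraints is large, yet no project is involved in many of them. Should fairness become harder to guarantee as districts are added? How large must the budgets be for a given guarantee?

We show that the number of constraints need not matter. It is enough to compare the capacities with the logarithm of the total amount of resources that a single project uses. We find the exact leading constant in this comparison, and it is the same for existence as for efficient computation.

\subsection{Public Goods Model}

We use the model of Fain, Munagala, and Shah~\cite{FMS}. The agents form a set $N=[n]$, and the goods, or \emph{elements}, form a set $W$ of size $m$. Agent $i$ values element $j$ at $u_{ij}\in[0,1]$, where utilities are scaled so that $\max_j u_{ij}=1$. She values an \emph{outcome} $\bc\subseteq W$ at $u_i(\bc)=\sum_{j\in\bc}u_{ij}$.

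\paragraph{Packing Constraints.} We are given a matrix $A\in[0,1]^{K\times m}$ and capacities $b_1,\dots,b_K$. An outcome $\bc$ is \emph{feasible} if $\sum_{j\in\bc}a_{kj}\le b_k$ for all $k\in[K]$. The set of \emph{fractional outcomes} is $\calP=\{\bw\in[0,1]^m: A\bw\le\mathbf b\}$, and $u_i(\bw)=\sum_j u_{ij}w_j$. Our bounds involve two parameters $B,\Delta\ge1$, which bound the capacities and the column sums:
\[
b_k\ge B\quad\text{for all }k\in[K],\qquad\qquad \sum_{k\in[K]}a_{kj}\le\Delta\quad\text{for all }j\in W .
\]
One may always take $\Delta=K$. If every element appears in at most $t$ constraints, one may take $\Delta=t$.

\subsection{Prior Work: Approximate Core Outcomes}

\begin{definition}[\cite{FMS}]
Let $\delta,\alpha\ge0$. A coalition $S\subseteq N$ \emph{blocks} a feasible outcome $\bc$ if some feasible outcome $\bc'$ satisfies
\[
\frac{|S|}{n}\,u_i(\bc')\ \ge\ (1+\delta)\,u_i(\bc)+\alpha\qquad\text{for all }i\in S,
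\]
with at least one strict inequality. If no coalition blocks $\bc$, it is a \textbf{$(\delta,\alpha)$-core outcome}.
\end{definition}

The main theorem of~\cite{FMS} on packing constraints (Theorem~3 there, refined in Theorem~5) assumes that $\delta\in(0,1)$ is constant and that $b_k=\omega(\delta^{-2}\log K)$. It uses randomized rounding to compute a $(\delta,\alpha)$-core outcome with
\[
\alpha=O\!\left(\frac1{\delta^4}\log\frac{\min(V_{\max},n,\rho)\cdot\log^*V_{\max}}{\delta}\right).
\]
Here $V_{\max}$ is the largest utility that any agent can obtain, and $\rho=\max_k\sum_j a_{kj}/b_k$. That paper asks whether $\alpha=O(1)$ is possible. It also shows that some assumption on the capacities is needed, by an example in which every capacity is $1$. We know of no later published improvement for general packing constraints.

\subsection{Our Results}

For $\gamma\ge1$, let
\[
I(\gamma)=\ln\gamma-1+\frac1\gamma .
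\]
This is a Poisson large deviation rate: a Poisson variable of mean $B/\gamma$ exceeds $B$ with probability about $e^{-BI(\gamma)}$. We have $I(1+\delta)\sim\delta^2/2$ as $\delta\to0$, and $I(1+\delta)\ge\delta^2/8$ for $\delta\le1$. Our first result (Section~\ref{sec:upper}) is an algorithm.

\begin{theorem}\label{thm:upper}
Let $\gamma>1$ and $B,\Delta\ge1$ satisfy
\begin{equation}\label{eq:cond}
B\cdot I(\gamma)\ \ge\ \ln\Delta+6\ln(4B\gamma).
\end{equation}
Every instance with capacities at least $B$ and column sums at most $\Delta$ has a feasible outcome $\bc$ with
\begin{equation}\label{eq:pf}
\sum_{i\in N}\frac{u_i(\bw)}{1+u_i(\bc)}\ \le\ \gamma n\qquad\text{for all }\bw\in\calP .
\end{equation}
This $\bc$ is a $(\delta,\alpha)$-core outcome whenever $\min(1+\delta,\alpha)\ge\gamma$. If the instance and $\gamma,B,\Delta$ are given as rational numbers, $\bc$ can be computed in deterministic polynomial time.
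\end{theorem}

For $\delta\in(0,1]$, it follows that capacities of at least $C\delta^{-2}\ln(2\Delta/\delta)$, for an absolute constant $C$, suffice for a $(\delta,1+\delta)$-core outcome. Since we may take $\Delta\le K$, this covers the regime of~\cite{FMS} and lowers the additive term there to $1+\delta$. It also covers instances with arbitrarily many constraints whose capacities stay bounded.

Our second result (Section~\ref{sec:lower}) shows that condition~\eqref{eq:cond} is tight apart from its last term.

\begin{theorem}\label{thm:lower}
Let $\gamma>1$, and let $B,\Delta$ be positive integers with
\begin{equation}\label{eq:cond2}
B\cdot I(\gamma)\ \le\ \ln\Delta-3\ln(4B\gamma).
\end{equation}
For all $\delta,\alpha\ge0$ with $\min(1+\delta,\alpha)<\gamma$, there is an instance with no $(\delta,\alpha)$-core outcome. Its utilities and coefficients are in $\{0,1\}$, its capacities equal $B$, and its column sums equal $\Delta$. It has at most $9B\gamma U\Delta$ constraints, where $U=1$ if $\alpha<\gamma$, and $U=\lfloor\alpha/(\gamma-1-\delta)\rfloor+1$ otherwise.
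\end{theorem}

Thus, under~\eqref{eq:cond2}, no additive term makes up for a multiplicative factor below $\gamma$, and no multiplicative factor makes up for an additive term below $\gamma$. The two theorems together locate the threshold.

\begin{corollary}[Proved in Appendix~\ref{app:cor}]\label{cor:threshold}
Fix $\delta>0$ and $\alpha>1$, and let $\gamma=\min(1+\delta,\alpha)$. Let $B^*(\Delta)$ be the least positive integer $B$ such that every instance with capacities at least $B$ and column sums at most $\Delta$ has a $(\delta,\alpha)$-core outcome. Then, as $\Delta\to\infty$,
\[
B^*(\Delta)=\frac{\ln\Delta}{I(\gamma)}\pm O(\log\log\Delta).
\]
For instances with at most $K$ constraints, the same formula holds with $K$ in place of $\Delta$.
\end{corollary}

The restriction $\alpha>1$ is needed. Theorem~\ref{thm:lower} with $\gamma=1+1/B$ shows that for $\alpha\le1$, even capacities of order $\Delta^{1/3}$ are insufficient, whatever $\delta$ is.

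The theorems also apply far below the logarithmic regime. Fix an integer $B\ge7$, and consider the best $\gamma$ for which a $(\gamma-1,\gamma)$-core outcome is guaranteed. Since $\ln\gamma-1\le I(\gamma)\le\ln\gamma$, it lies between $\Omega(\Delta^{1/(B+3)})$ and $O(\Delta^{1/(B-6)})$. Condition~\eqref{eq:cond} forces $B>6$, so Theorem~\ref{thm:upper} says nothing about smaller capacities.

\subsection{Related Work}

\paragraph{Other Notions of the Core.} A large literature scales the budget of a coalition instead of its utility. Constant-factor approximations to that core are given by Jiang, Munagala, and Wang~\cite{JMW} and by Munagala, Shen, Wang, and Wang~\cite{MSWW}. Becker, Greger, and Peters~\cite{BGP} recently proved that it is nonempty in approval-based committee elections. Skowron~\cite{Skowron} extended their method to obtain the core up to one unit of utility for additive utilities and a single budget. These last two results need neither a multiplicative loss nor large capacity, and ours do not subsume them. For arbitrary constraints, Mavrov, Munagala, and Shen~\cite{MMS} approximate a \emph{restrained} core, in which a coalition must leave part of the current outcome in place. Our coalitions may deviate to any feasible outcome.

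\paragraph{Column-Sparse Packing.} With one agent, our problem is essentially that of approximating a packing integer program. Bansal, Korula, Nagarajan, and Srinivasan~\cite{BKNS} give ratios in terms of the number of nonzero entries in a column. Chekuri, Quanrud, and Torres~\cite{CQT} give ratios in terms of column sums, including a $(1-\epsilon)$-approximation for capacities $\Omega(\epsilon^{-2}\log(\Delta/\epsilon))$. Theorem~\ref{thm:upper} shows that capacities of this order also suffice to protect all coalitions at once. Those algorithms round and then discard elements. This preserves one linear objective in expectation, but it can leave a small coalition with nothing. We borrow from~\cite{CQT} the idea that an element with a small coefficient should be tested only against other small coefficients.

\paragraph{Local Search.} The use of local optima of a Nash-type welfare to certify the core goes back to the matroid and matching algorithms of~\cite{FMS}. Our welfare function is Thiele's harmonic score~\cite{Thiele}, extended to real arguments as by Lu, Peters, Aziz, Bei, and Suksompong~\cite{LPABS}. Guiding a local search by an auxiliary potential is known as non-oblivious local search~\cite{KMSV,FW}. The recursion behind our penalties is a form of the Stein--Chen equation for the Poisson distribution~\cite{Chen}. Paccagnan and Gairing~\cite{PG} use a related recursion to design optimal taxes in congestion games. Our main addition is to apply such penalties as discounts along an ordered list of elements.

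\section{Prelude: Harmonic Welfare}\label{sec:prelude}

For $x>-1$, define
\[
H(x)=\sum_{r\ge1}\left(\frac1r-\frac1{r+x}\right).
\]
This function is increasing and concave. It satisfies $H(0)=0$ and $H(x)-H(x-1)=1/x$ for $x>0$. We need the following estimates.

\begin{lemma}[Proved in Appendix~\ref{app:H}]\label{lem:H}
Let $x\ge0$ and $u\in[0,1]$.
\begin{enumerate}
\item[(a)] $H(x+u)-H(x)\ge u/(1+x)$.
\item[(b)] If $x>0$ and $u\le x$, then $H(x)-H(x-u)\le\min\{u/x,\ 4uH'(x)\}$.
\item[(c)] $xH'(x)\le1$. Moreover, if $x=\sum_j z_j$ with all $z_j\ge0$, then for all real $t_j$,
\[
H\Big(\sum_j z_je^{t_j}\Big)\ \ge\ H(x)+H'(x)\sum_j z_jt_j .
\]
\end{enumerate}
\end{lemma}

Part~(c) says that $H$, although concave in the utility, is convex in the logarithms of the individual contributions. A first-order estimate is therefore valid even when many elements are discounted at the same time.

Inequality~\eqref{eq:pf} implies the core guarantee by the argument used in~\cite{FMS}. Suppose that $\min(1+\delta,\alpha)\ge\gamma$ and that $S$ blocks $\bc$ using $\bc'$. Then $u_i(\bc')/(1+u_i(\bc))\ge\gamma n/|S|$ for all $i\in S$, and one of these inequalities is strict. Their sum contradicts~\eqref{eq:pf}. To prove Theorem~\ref{thm:upper}, it remains to compute a feasible outcome that satisfies~\eqref{eq:pf}.

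\section{General Packing Constraints}\label{sec:upper}

Throughout this section we assume~\eqref{eq:cond}. We multiply constraint $k$ by $B/b_k$, so that every capacity equals $B$. This leaves $\calP$ unchanged and does not increase any coefficient. We also assume $B\le m$, since otherwise the outcome $W$ is feasible and satisfies~\eqref{eq:pf}.

\subsection{Proof Idea}

Fix $\bw\in\calP$ and a number $\beta$ slightly below $\gamma$. Imagine deleting each chosen element at rate $1$ and inserting each element $h$ at rate $w_h/\beta$. By Lemma~\ref{lem:H}, deletions reduce $\sum_iH(u_i(\bc))$ at rate at most $n$, while insertions raise it at a rate governed by the left side of~\eqref{eq:pf}, divided by $\beta$. Meanwhile the load on a constraint behaves at worst like a Poisson variable of mean $B/\beta$. So it should be possible to penalize high loads steeply enough to enforce feasibility, at almost no cost on average.

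A separate penalty for each constraint would incur an error $K$ times. We instead let each element pay for its own constraints, through a discount on its utility. The error is then proportional to the value of the element, and the values sum to at most $n$.

To make this work, we keep the elements in a list and discount each one according to the load \emph{ahead} of it. A new element enters at the front and pays nothing. Elements further back count as well, with a small weight. This small weight ensures that an overloaded constraint always contains an element whose deletion costs nothing. Finally, we split each constraint into layers by the size of the coefficients, so that the error for an element is proportional to its column sum.

\subsection{Layers and Barriers}

Set
\[
\beta=\frac{\gamma}{1+1/B},\qquad \lambda=\frac B\beta,\qquad Q=64B^3\gamma .
\]

\begin{lemma}[Proved in Appendix~\ref{app:barrier}]\label{lem:param}
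We have $B>6$, $\beta>1$, $B-\lambda>5$, $BI(\beta)\ge BI(\gamma)-1$, and $\log_2(\Delta Q^5)\le26B\gamma$.
\end{lemma}

\paragraph{Layers.} A \emph{layer} is a pair $q=(k,r)$, where $k\in[K]$ and $r\ge0$ is an integer. The \emph{size} of element $j$ in this layer is
\[
s_{qj}=\begin{cases}Q^ra_{kj}&\text{if }a_{kj}\le Q^{-r},\\ 0&\text{otherwise.}\end{cases}
\]
Thus $s_{qj}\in[0,1]$. The \emph{load} of a set of elements is its total size. Element $j$ \emph{owns} the layer if $Q^{-r-1}<a_{kj}\le Q^{-r}$, and $\calO_j$ denotes the set of layers that $j$ owns. It contains one layer for each $k$ with $a_{kj}>0$.

Let $B_0=B$, and let $B_r=\lambda+1/r$ for $r\ge1$. We give layer $q=(k,r)$ a cap, a floor, a rate, and a tolerance:
\[
C_q=Q^rB_r,\qquad F_q=Q^rB_{r+1},\qquad \lambda_q=Q^r\lambda,\qquad \eta_q=\frac{Q^{-r-1}}{2B\Delta}.
\]
Note that $\lambda_q\le F_q$ and $F_q+4\le C_q\le BQ^r$. A set \emph{satisfies} a layer if its load is at most the cap, and it is \emph{safe} if it satisfies every layer. Safe sets are feasible, because the layers $(k,0)$ are the original constraints. Three facts follow from the definitions.
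\begin{enumerate}
\item[(L1)] If a set satisfies layer $(k,r+1)$, then in layer $q=(k,r)$ its members that do not own $q$ have load at most $F_q$. Indeed, their load equals the load of the set in layer $(k,r+1)$ divided by $Q$.
\item[(L2)] For every $\bw\in\calP$ and every layer $q$, we have $\sum_hs_{qh}w_h\le Q^rB=\beta\lambda_q$.
\item[(L3)] For every element $j$, we have $\sum_{q\in\calO_j}\eta_q\le\sum_ka_{kj}/(2B\Delta)\le1/(2B)$.
\end{enumerate}

\paragraph{Barriers.} For each layer $q$ we define a step function $p_q$. Let $p_q(t)=0$ for $t<F_q+1$. For each integer $\ell\ge1$ and all $t\in[F_q+\ell,\,F_q+\ell+1)$, let
\begin{equation}\label{eq:slope}
p_q(t)=\min\left\{4C_q,\ \ \frac{\eta_q}{\lambda_q}\prod_{\nu=1}^{\ell-1}\frac{F_q+\nu}{\lambda_q}\right\}.
\end{equation}
The \emph{barrier} of the layer and its unit difference are
\[
\psi_q(y)=\int_{-\infty}^yp_q(t)\,dt,\qquad d_q(y)=\psi_q(y)-\psi_q(y-1).
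\]
Since $F_q\ge\lambda_q$, the function $p_q$ is nondecreasing. Hence $\psi_q$ is convex and nondecreasing, and it vanishes for $y\le F_q+1$. Convexity shows that $d_q$ is nondecreasing and that, for $s\in[0,1]$,
\begin{equation}\label{eq:chord}
\psi_q(y+s)-\psi_q(y)\le s\,d_q(y+1),\qquad \psi_q(y)-\psi_q(y-s)\ge s\,d_q(y).
\end{equation}

The next lemma says that the barrier grows slowly enough to be nearly free, and yet is steep near the cap.

\begin{lemma}[Proved in Appendix~\ref{app:barrier}]\label{lem:barrier}
For every layer $q=(k,r)$:
\begin{enumerate}
\item[(a)] $\lambda_q\,d_q(y+1)-y\,d_q(y)\le\eta_q$ for all $y\ge0$.
\item[(b)] $p_q(t)=4C_q$ for all $t\ge C_q-3$.
\item[(c)] $\psi_q$ has $O(T_r)$ linear pieces, where $T_r=(r+1)B\log_2(\Delta Q^{3r+2})$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm}

A \emph{list} $\sigma$ is a sequence of distinct elements, read from front to back. It is safe if its set of elements is safe. For $j\in\sigma$, $q\in\calO_j$, and $h\in W$, define the weight
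\[
\omega_q(h,j)=\begin{cases}
0&\text{if }h=j\text{ or }h\notin\sigma,\\
1/C_q&\text{if }h\in\sigma\text{ owns }q\text{ and is behind }j,\\
1&\text{otherwise.}
\end{cases}
\]
The \emph{position} of $j$ in layer $q$ and the \emph{discount} of $j$ are
\[
y_{qj}=\sum_{h\in W}\omega_q(h,j)\,s_{qh},\qquad\theta_j=\sum_{q\in\calO_j}\psi_q(y_{qj}).
\]
The potential of the list is the harmonic welfare of the discounted utilities:
\[
\Phi(\sigma)=\sum_{i\in N}H(x_i),\qquad\text{where } x_i=\sum_{j\in\sigma}z_{ij}\ \text{ and }\ z_{ij}=u_{ij}e^{-\theta_j}.
\]

There are two kinds of \emph{moves}. We may \emph{delete} an element $h\in\sigma$. We may also \emph{push} any element $h\in W$, which places it at the front of the list, after removing it from its old place if it has one.

Let $\tau=n/(2Bm)$ and $\xi=\tau/(4(m+1))$. Fix a deterministic approximation $\widehat\Phi$ with $|\widehat\Phi-\Phi|\le\xi$ on all lists. The procedure $\Repair$ takes a list and, as long as the list is unsafe, performs the deletion that leaves the largest value of $\widehat\Phi$. The algorithm is as follows.
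\begin{enumerate}
\item Let $\sigma$ be the empty list.
\item For every list $\sigma'$ obtained from $\sigma$ by one move, compute $\Repair(\sigma')$.
\item If some $\sigma'$ has $\widehat\Phi(\Repair(\sigma'))\ge\widehat\Phi(\sigma)+\tau/2$, replace $\sigma$ by $\Repair(\sigma')$ and return to Step~2. Otherwise, output the set of elements of $\sigma$.
\end{enumerate}

\subsection{Analysis}

Given a list $\sigma$, we assign to each $j\in\sigma$ the two values
\[
v_j=\sum_{i\in N}H'(x_i)\,z_{ij},\qquad\pi_j=\sum_{i:\,x_i>0}\frac{z_{ij}}{x_i}.
\]
For $j\notin\sigma$, we set $z_{ij}=v_j=\pi_j=0$. By Lemma~\ref{lem:H}(c) and the definition of $x_i$,
\begin{equation}\label{eq:sums}
\sum_jv_j\le n,\qquad\sum_j\pi_j\le n .
\end{equation}

\subsubsection{Restoring Feasibility}

A deletion never raises a position, so it never raises a discount. We first bound its effect on the potential.

\begin{lemma}\label{lem:delete}
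Let $\sigma$ be any list and let $h\in\sigma$. Suppose that deleting $h$ lowers $\theta_j$ by at least $t_j\ge0$ for each $j\in\sigma\setminus\{h\}$. Then the deletion changes $\Phi$ by at least
\[
\sum_{j\in\sigma\setminus\{h\}}v_jt_j-\min\{\pi_h,\,4v_h\}.
\]
\end{lemma}
\begin{proof}
The new discounted utility of agent $i$ is at least $\sum_{j\ne h}z_{ij}e^{t_j}$. By Lemma~\ref{lem:H}(c), her new contribution to $\Phi$ is at least
\[
H(x_i-z_{ih})+H'(x_i-z_{ih})\sum_{j\ne h}z_{ij}t_j\ \ge\ H(x_i-z_{ih})+H'(x_i)\sum_{j\ne h}z_{ij}t_j .
\]
If $x_i>0$, Lemma~\ref{lem:H}(b) bounds $H(x_i)-H(x_i-z_{ih})$ both by $z_{ih}/x_i$ and by $4H'(x_i)z_{ih}$. If $x_i=0$, this difference is zero. Summing over the agents proves the lemma.
\end{proof}

\begin{lemma}\label{lem:repair}
Every unsafe list has an element whose deletion does not decrease $\Phi$.
\end{lemma}
\begin{proof}
Choose a violated layer $q=(k,r)$ with $r$ as large as possible. Such a layer exists because all sizes vanish for large $r$. By (L1), the members of the list that own $q$ have load greater than $C_q-F_q\ge4$. Collect these owners from the back of the list until their load is at least $2$, and call the resulting set $Z$. Its load lies in $[2,3)$.

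Let $h$ and $j$ be distinct elements of $Z$. Every element of $\sigma\setminus Z$ either does not own $q$ or is ahead of $j$, so it has weight $1$ in $y_{qj}$. Hence $y_{qj}>C_q-3$, both before and after $h$ is deleted. The deletion lowers $y_{qj}$ by at least $s_{qh}/C_q$. By Lemma~\ref{lem:barrier}(b), it lowers $\theta_j$ by at least $4s_{qh}$.

Write $v(Z)=\sum_{j\in Z}v_j$. By Lemma~\ref{lem:delete}, deleting $h\in Z$ changes $\Phi$ by at least
\[
4s_{qh}\big(v(Z)-v_h\big)-4v_h\ \ge\ 4s_{qh}\,v(Z)-8v_h .
\]
The right side, summed over $h\in Z$, is at least $8v(Z)-8v(Z)=0$. So it is nonnegative for some $h\in Z$.
\end{proof}

It follows that the output is a local optimum even with respect to moves that violate the constraints.

\begin{lemma}\label{lem:local}
The final list $\sigma$ is safe, and $\Phi(\sigma')\le\Phi(\sigma)+\tau$ for every list $\sigma'$ obtained from $\sigma$ by one move.
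\end{lemma}
\begin{proof}
The empty list and all outputs of $\Repair$ are safe. By Lemma~\ref{lem:repair}, each of the at most $m$ deletions made by $\Repair$ lowers $\Phi$ by at most $2\xi$. The stopping rule therefore gives
\[
\Phi(\sigma')\le\Phi(\Repair(\sigma'))+2m\xi\le\Phi(\sigma)+\frac\tau2+2\xi+2m\xi=\Phi(\sigma)+\tau.\qedhere
\]
\end{proof}

\subsubsection{Consequences of Local Optimality}

From now on, $\sigma$ is the final list and $\bc$ is its set of elements. For $h\in W$, define its gain, the damage that its arrival does to other elements, and the relief that its departure gives them:
\begin{align*}
G_h&=\sum_{i\in N}\frac{u_{ih}}{1+u_i(\bc)},\\
D_h&=\sum_{j\in\sigma}v_j\sum_{q\in\calO_j}s_{qh}\,d_q(y_{qj}+1),\\
R_h&=\sum_{j\in\sigma}v_j\sum_{q\in\calO_j}\omega_q(h,j)\,s_{qh}\,d_q(y_{qj}).
\end{align*}

\begin{lemma}\label{lem:moves}
For every $h\in W$,
\begin{align}
R_h-\pi_h&\le\tau,\label{eq:del}\\
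G_h-D_h+R_h-\pi_h&\le\tau.\label{eq:push}
\end{align}
\end{lemma}
\begin{proof}
If $h\notin\sigma$, the left side of~\eqref{eq:del} is zero. If $h\in\sigma$, deleting $h$ lowers $y_{qj}$ by $\omega_q(h,j)s_{qh}$ for each $j\neq h$ and $q\in\calO_j$. By~\eqref{eq:chord} and Lemma~\ref{lem:delete}, the deletion changes $\Phi$ by at least $R_h-\pi_h$. Lemma~\ref{lem:local} now gives~\eqref{eq:del}.

Next, consider pushing $h$. In a layer $q\in\calO_h$, the elements that do not own $q$ contribute at most $F_q$ to the new position of $h$, by (L1) and the safety of $\sigma$. The other owners are all behind $h$ and have load at most $C_q$, so they contribute at most $1$. The new position is thus at most $F_q+1$, and the new discount of $h$ is zero.

For $j\in\sigma\setminus\{h\}$ and $q\in\calO_j$, the weight $\omega_q(h,j)$ becomes $1$ and the other weights in $y_{qj}$ are unchanged. So $\theta_j$ rises by some $t_j\ge0$. By~\eqref{eq:chord} and the monotonicity of $d_q$,
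\[
t_j\ \le\ \sum_{q\in\calO_j}\big(1-\omega_q(h,j)\big)s_{qh}\,d_q(y_{qj}+1)\ \le\ \sum_{q\in\calO_j}s_{qh}\Big(d_q(y_{qj}+1)-\omega_q(h,j)\,d_q(y_{qj})\Big),
\]
where the weights and positions are those of $\sigma$. Hence $\sum_{j\ne h}v_jt_j\le D_h-R_h$.

The new discounted utility of agent $i$ is $\tilde x_i+(u_{ih}-z_{ih})$, where
\[
\tilde x_i=z_{ih}+\sum_{j\in\sigma\setminus\{h\}}z_{ij}e^{-t_j}\ \le\ x_i\ \le\ u_i(\bc).
\]
Since $u_{ih}-z_{ih}\in[0,1]$, parts (a) and (c) of Lemma~\ref{lem:H} show that her new contribution to $\Phi$ is at least
\[
H(\tilde x_i)+\frac{u_{ih}-z_{ih}}{1+u_i(\bc)}\ \ge\ H(x_i)-H'(x_i)\sum_{j\ne h}z_{ij}t_j+\frac{u_{ih}-z_{ih}}{1+u_i(\bc)}.
\]
We sum over the agents and use $\sum_iz_{ih}/(1+u_i(\bc))\le\pi_h$. This shows that the push changes $\Phi$ by at least $G_h-\pi_h-D_h+R_h$. Lemma~\ref{lem:local} gives~\eqref{eq:push}.
\end{proof}

\subsubsection{Approximate Core}

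Fix $\bw\in\calP$, and note that $w_h/\beta\in[0,1]$ for all $h$. Multiply~\eqref{eq:push} by $w_h/\beta$ and~\eqref{eq:del} by $1-w_h/\beta$. Adding the results over all $h\in W$ gives
\begin{equation}\label{eq:combine}
\frac1\beta\sum_hw_hG_h\ \le\ \sum_h\pi_h+\Big(\frac1\beta\sum_hw_hD_h-\sum_hR_h\Big)+m\tau .
\end{equation}
By (L2) and the definition of $y_{qj}$, the term in parentheses is at most
\[
\sum_{j\in\sigma}v_j\sum_{q\in\calO_j}\Big(\lambda_q\,d_q(y_{qj}+1)-y_{qj}\,d_q(y_{qj})\Big)\ \le\ \sum_{j\in\sigma}v_j\sum_{q\in\calO_j}\eta_q\ \le\ \frac n{2B}.
\]
The first inequality is Lemma~\ref{lem:barrier}(a), and the second follows from (L3) and~\eqref{eq:sums}. Substituting into~\eqref{eq:combine}, and using~\eqref{eq:sums} again, we obtain
\[
\sum_{i\in N}\frac{u_i(\bw)}{1+u_i(\bc)}=\sum_hw_hG_h\ \le\ \beta\Big(n+\frac n{2B}+\frac n{2B}\Big)=\gamma n .
\]
This is~\eqref{eq:pf}. The outcome $\bc$ is feasible because $\sigma$ is safe.

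\subsubsection{Running Time}

The potential lies between $0$ and $nH(m)\le n(1+\ln m)$, and each iteration raises $\widehat\Phi$ by at least $\tau/2$. So the algorithm stops after $O(Bm\log m)$ iterations, where $B\le m$. Each iteration evaluates $\widehat\Phi$ and tests safety on $O(m^3)$ lists.

Now suppose that the data are rational. Only layers that have an owner appear in $\Phi$. These layers also suffice for testing safety, by the first step in the proof of Lemma~\ref{lem:repair}. There are at most $Km$ of them. Each has $Q^r\le1/a_{kj}$ for some positive entry $a_{kj}$, so $r$ is bounded by the input length. By Lemma~\ref{lem:barrier}(c), its barrier has polynomially many pieces, and their slopes~\eqref{eq:slope} are rational numbers of polynomial length. Hence the discounts can be computed exactly in polynomial time.

Finally, $0<H'\le2$ on $[0,\infty)$, and truncating the series for $H(x)$ after $M$ terms causes an error of at most $x/M$. Since $n/\xi=O(m^3)$, it suffices to evaluate each $e^{-\theta_j}$ and each $H(x_i)$ to inverse polynomial additive accuracy. Thus $\widehat\Phi$ is computable in polynomial time, and the proof of Theorem~\ref{thm:upper} is complete.

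\section{Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Each agent will have her own large set of elements, which is feasible when chosen alone. Random constraints will prevent any feasible outcome from taking $U$ elements from every one of these sets.

\paragraph{Construction.} Let $U$ be as in the theorem. In both cases of its definition,
\begin{equation}\label{eq:U}
\gamma U>(1+\delta)(U-1)+\alpha .
\end{equation}
In this section, set
\[
\mu=\frac B\gamma,\qquad s=\lceil8B\gamma\rceil\le9B\gamma,\qquad n=\lfloor\mu s\rfloor,\qquad M=Us .
\]
Note that $\mu s\ge8B^2\ge2(B+1)^2$. The ground set is a disjoint union of sets $L_1,\dots,L_n$, each of size $BM$. Agent $i$ has utility $1$ for the elements of $L_i$ and $0$ for all others.

We generate the constraints in $\Delta$ independent rounds. In each round, we order every $L_i$ uniformly and independently at random, and cut it into $M$ consecutive blocks of size $B$. For each $t\in[M]$, we add the constraint that at most $B$ elements be chosen from the union of the $t$-th blocks of $L_1,\dots,L_n$.

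Every element lies in exactly $\Delta$ constraints, and there are $M\Delta\le9B\gamma U\Delta$ constraints in all. Each $L_i$ meets each constraint in exactly $B$ elements, so $L_i$ is feasible.

\paragraph{Analysis.} Call a set \emph{balanced} if it contains exactly $U$ elements of each $L_i$.

\begin{lemma}\label{lem:balanced}
With positive probability, no balanced set is feasible.
\end{lemma}
\begin{proof}
Fix a balanced set $T$, and let $P$ be the probability that it violates a given constraint. A given block of $L_i$ misses $T$ with probability at most $(1-U/(BM))^B\le e^{-1/s}$, independently for different $i$. The constraint is violated if at least $B+1$ of its $n$ blocks meet $T$. So $P$ is at least the probability that a binomial variable with parameters $n$ and $1-e^{-1/s}$ equals $B+1$:
\[
P\ \ge\ \binom n{B+1}\big(e^{1/s}-1\big)^{B+1}e^{-n/s}\ \ge\ \Big(\frac{n-B}s\Big)^{B+1}\frac{e^{-\mu}}{(B+1)!}\ \ge\ \frac{\mu^{B+1}e^{-\mu}}{2\,(B+1)!}.
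\]
The last step uses $n-B\ge\mu s-(B+1)$ and Bernoulli's inequality, with $(B+1)^2/(\mu s)\le1/2$. Stirling's bound $B!\le e\sqrt B\,(B/e)^B$ gives $2(B+1)!\le11B^2(B/e)^B$. Also $\mu^Be^{-\mu}(e/B)^B=e^{-BI(\gamma)}$. Together with~\eqref{eq:cond2}, this yields
\begin{equation}\label{eq:P}
\Delta P\ \ge\ \frac{\mu\,\Delta\,e^{-BI(\gamma)}}{11B^2}\ \ge\ \frac{\mu\,(4B\gamma)^3}{11B^2}\ \ge\ 5\mu B\gamma\ >\ \mu\ln(eBs).
\end{equation}
For the last inequality, note that $\ln(eBs)\le\ln(9e)+2\ln B+\ln\gamma\le2B+\gamma+1$.

We next use three facts about negative association~\cite{JP}. The coordinates of a uniformly permuted vector are negatively associated. A union of independent negatively associated families is negatively associated. For nonnegative nonincreasing functions of disjoint parts of such a family, the expectation of the product is at most the product of the expectations.

In one round, consider the indicators of whether each place in each ordering holds an element of $T$. They are negatively associated by the first two facts. The indicators that $T$ satisfies the $M$ constraints of the round are nonincreasing functions of disjoint parts of this family. Since the rounds are independent, $T$ is feasible with probability at most $(1-P)^{M\Delta}\le e^{-M\Delta P}$.

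Because $nU\le\mu M$, the number of balanced sets is
\[
\binom{BM}{U}^n\ \le\ (eBs)^{nU}\ \le\ e^{M\mu\ln(eBs)}.
\]
By~\eqref{eq:P}, the expected number of feasible balanced sets is less than $1$.
\end{proof}

Fix constraints as in Lemma~\ref{lem:balanced}, and let $\bc$ be any feasible outcome. Subsets of $\bc$ are feasible, so $\bc$ contains no balanced set. Hence $u_i(\bc)\le U-1$ for some agent $i$. This agent can deviate alone to $L_i$, and by~\eqref{eq:U},
\[
\frac1n\,u_i(L_i)=\frac{BUs}n\ \ge\ \gamma U\ >\ (1+\delta)\,u_i(\bc)+\alpha .
\]
So $\bc$ is not a $(\delta,\alpha)$-core outcome, which proves Theorem~\ref{thm:lower}.

\section{Conclusion}

For fixed $\delta>0$ and $\alpha>1$, we determined the capacity needed for a $(\delta,\alpha)$-core outcome up to an additive $O(\log\log\Delta)$. To leading order it depends on $\delta$ and $\alpha$ only through $\min(1+\delta,\alpha)$. The algorithm protects all coalitions against fractional deviations, while the lower bound uses only integral deviations by single agents. So neither strengthening changes the leading term.

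Several questions remain. For constant capacities, our bounds on the exponent of $\Delta$ do not match, and our algorithm gives no guarantee for $B\le6$. For fixed $\Delta$ and $B\to\infty$, we obtain $\delta=O(\sqrt{\log B/B})$ with $\alpha=1+\delta$, and we do not know the best rate. It would also be interesting to combine column-sparse constraints with a matroid constraint, which would require an analysis of swaps in the discounted potential.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:H}}\label{app:H}

By concavity, $H(x+u)-H(x)\ge u\,(H(x+1)-H(x))=u/(1+x)$, which is~(a).

For~(b), concavity gives $H(x)-H(x-u)\le u\,(H(x)-H(x-1))=u/x$. It also gives $H(x)-H(x-u)\le uH'(x-u)$. Now $H'(x)=\sum_{r\ge1}(r+x)^{-2}$, and $r+x\le2(r+x-u)$ because $r+x-u\ge1\ge u$. Hence $H'(x-u)\le4H'(x)$.

Part~(c) is trivial for $x=0$, so let $x>0$. Let $\zeta(t)=t/(e^t-1)$, which is decreasing on $(0,\infty)$ and at most $1$. Since $(r+x)^{-2}=\int_0^\infty te^{-(r+x)t}\,dt$, we have
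\[
xH'(x)=\int_0^\infty xe^{-xt}\zeta(t)\,dt=\int_0^\infty e^{-t}\zeta(t/x)\,dt .
\]
So $xH'(x)$ is at most $1$ and is increasing in $x$. It follows that $t\mapsto H(xe^t)$ is convex. Let $\bar t=\sum_jz_jt_j/x$. Jensen's inequality gives $\sum_jz_je^{t_j}\ge xe^{\bar t}$, and therefore
\[
H\Big(\sum_jz_je^{t_j}\Big)\ \ge\ H(xe^{\bar t})\ \ge\ H(x)+xH'(x)\,\bar t .
\]
This proves~(c). \qed

\subsection{Proofs of Lemmas~\ref{lem:param} and~\ref{lem:barrier}}\label{app:barrier}

Both proofs use the identity
\begin{equation}\label{eq:int}
BI(\beta)=\int_\lambda^B\ln(t/\lambda)\,dt .
\end{equation}
When $\beta>1$, its integrand lies between $0$ and $\ln\beta$.

\begin{proof}[Proof of Lemma~\ref{lem:param}]
Since $I(\gamma)\le\ln\gamma$, condition~\eqref{eq:cond} gives $B\ln\gamma\ge\ln\Delta+6\ln(4B\gamma)$. This has three consequences. First, $B>6$. Second, $\ln\gamma>1/B\ge\ln(1+1/B)$, so $\beta>1$. Third, $\log_2\Delta\le B\log_2\gamma\le B\gamma$.

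Next, $I(\gamma)-I(\beta)\le\ln(\gamma/\beta)\le1/B$. By~\eqref{eq:cond} and~\eqref{eq:int},
\[
5\ln\beta\ <\ BI(\gamma)-1\ \le\ BI(\beta)\ \le\ (B-\lambda)\ln\beta,
\]
so $B-\lambda>5$. Finally, $\log_2Q=6+3\log_2B+\log_2\gamma\le4B+\gamma\le5B\gamma$. Hence $\log_2(\Delta Q^5)\le26B\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
\emph{Part (a).} We claim that for all real $t$,
\[
\lambda_q\,p_q(t+1)\ \le\ \max(t,0)\,p_q(t)+\eta_q .
\]
If $t<F_q+1$, the left side is at most $\eta_q$. If $t\in[F_q+\ell,F_q+\ell+1)$ with $\ell\ge1$, then~\eqref{eq:slope} gives $\lambda_qp_q(t+1)\le(F_q+\ell)\,p_q(t)\le t\,p_q(t)$. This proves the claim. Integrating it over $t\in[y-1,y]$, where $\max(t,0)\le y$, proves~(a).

\emph{Part (c).} Each factor of the product in~\eqref{eq:slope} is at least
\[
\frac{F_q}{\lambda_q}\ \ge\ 1+\frac1{(r+1)B}\ \ge\ 2^{1/((r+1)B)} .
\]
Moreover, $4C_q\lambda_q/\eta_q\le8B^3\Delta Q^{3r+1}\le\Delta Q^{3r+2}$. So the minimum in~\eqref{eq:slope} equals $4C_q$ whenever $\ell-1\ge T_r$. This proves~(c).

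\emph{Part (b).} Since $p_q$ is nondecreasing and at most $4C_q$, it suffices to consider $t=C_q-3$. This point corresponds to $\ell=\lfloor C_q-F_q-3\rfloor\ge1$ in~\eqref{eq:slope}.

Suppose first that $r\ge1$. By Lemma~\ref{lem:param} and the inequality $3r+2\le5r$, we have $T_r\le26\,r(r+1)B^2\gamma$. We also have $Q\ge384B^2\gamma$ and $Q^{r-1}\ge9^{r-1}\ge r^2(r+1)^2/4$. Therefore
\[
\ell-1\ \ge\ C_q-F_q-5\ =\ \frac{Q^r}{r(r+1)}-5\ \ge\ 96\,r(r+1)B^2\gamma-5\ \ge\ T_r ,
\]
and $p_q(t)=4C_q$ by the proof of~(c).

Now suppose that $r=0$. Then $C_q=B$, $F_q=\lambda+1$, $\lambda_q=\lambda$, and $\eta_q=1/(128B^4\gamma\Delta)$. Also $B-5<\lambda+\ell\le B$. The second argument of the minimum in~\eqref{eq:slope} equals
\[
\frac{\eta_q}{\lambda+1}\prod_{\nu=1}^{\ell}\frac{\lambda+\nu}\lambda\ \ge\ \frac{\eta_q}B\exp\left(\int_\lambda^{\lambda+\ell}\ln(t/\lambda)\,dt\right)\ \ge\ \frac{\eta_q}B\,\beta^{-5}e^{BI(\beta)},
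\]
where the last step uses~\eqref{eq:int}. By Lemma~\ref{lem:param} and~\eqref{eq:cond}, this is at least
\[
\frac{e^{BI(\gamma)-1}}{128B^5\gamma^6\Delta}\ \ge\ \frac{4^6}{128e}\,B\ >\ 4B .
\]
Hence $p_q(t)=4C_q$ in this case too.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}\label{app:cor}

For large $\Delta$, the integer $B=\lceil(\ln\Delta+7\ln\ln\Delta)/I(\gamma)\rceil$ satisfies~\eqref{eq:cond}. Theorem~\ref{thm:upper} then gives the upper bound. With at most $K$ constraints, the column sums are at most $K$, so the same argument applies.

For the lower bound, we may assume that $\Delta$ is a large integer. Let
\[
B=\left\lfloor\frac{\ln\Delta-4\ln\ln\Delta}{I(\gamma)}\right\rfloor,\qquad\gamma'=\gamma\Big(1+\frac1B\Big).
\]
Then $BI(\gamma')\le BI(\gamma)+1$, so~\eqref{eq:cond2} holds for $\gamma'$. Since $\min(1+\delta,\alpha)<\gamma'$, Theorem~\ref{thm:lower} gives an instance with capacities $B$ and no $(\delta,\alpha)$-core outcome. Thus $B^*(\Delta)>B$.

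It remains to count the constraints of this instance. If $\alpha<\gamma'$, then $U=1$. Otherwise $\gamma=1+\delta$, so $\gamma'-1-\delta\ge1/B$ and $U\le\alpha B+1$. In both cases there are $O(B^2\Delta)=O(\Delta\log^2\Delta)$ constraints. Given a large $K$, take $\Delta=\lfloor K/\ln^3K\rfloor$. The instance then has at most $K$ constraints, and its capacities are $\ln K/I(\gamma)-O(\log\log K)$. \qed

\end{document}
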